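\documentclass{article}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\textit{Proof}:}{\hfill$\blacksquare$\par\medskip}
\newcommand{\bs}{\mathbf s}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}

\begin{document}
\title{Nonconvex separable problems with ascending constraints:\\ the global optimum of multi-hop MIMO relaying}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The design of amplify-and-forward MIMO relay chains reduces to separable power allocation problems that are not convex. The standard methods return local optima or solve convex approximations. We solve the classical problems globally, for any number of hops and for both linear and decision-feedback receivers. The minimum total power under per-stream quality-of-service constraints is attained by one of $2N$ explicit water-filling solutions, where $N$ is the number of streams. The maximum mutual information under per-node power budgets is computed within $\epsilon$ by $O(N\log^2(1/\epsilon))$ convex programs, and so is the minimum sum of the mean square errors. When the two families of constraints are imposed together, the problem becomes NP-hard, although $O(N/\sqrt\epsilon)$ convex programs still solve it within $\epsilon$.
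\end{abstract}

\section{Introduction}
Let the vectors $\bs_n=(s_{1n},\ldots,s_{Ln})\ge0$, $n=1,\ldots,N$, be subject to one or both of the following families of constraints:
\begin{align}
\sum_{n=1}^{j}U(\bs_n)&\ge\rho_j\qquad j=1,\ldots,N\label{qos}\\
\sum_{n=1}^{N}w_{\ell n}s_{\ell n}&\le P_\ell\qquad \ell=1,\ldots,L.\label{bud}
\end{align}
Here $L\ge2$, $P_\ell>0$, $0<w_{\ell1}\le\cdots\le w_{\ell N}$, and $\rho_j=\tau_1+\cdots+\tau_j$ with $\tau_1\ge\cdots\ge\tau_N>0$. Setting $z(\bs)=\prod_{\ell}s_\ell/(1+s_\ell)$, the function $U$ is either
\[
U=z\quad\text{(linear case, with $\tau_1<1$)}\qquad\text{or}\qquad U=-\log(1-z)\quad\text{(DFE case)}.
\]
We study three problems:
\begin{align*}
(\cP_1):&\quad\text{minimize }\textstyle\sum_{\ell,n}w_{\ell n}s_{\ell n}\text{ subject to \eqref{qos}};\\
(\cP_2):&\quad\text{maximize }\textstyle\sum_nU(\bs_n)\text{ subject to \eqref{bud}};\\
(\cP_3):&\quad\text{decide whether \eqref{qos} and \eqref{bud} can be met together.}
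\end{align*}

These problems are what remains of the joint design of the source, relay and receive matrices of an $L$-hop amplify-and-forward multiple-input multiple-output (MIMO) link, once majorization theory has diagonalized it \cite{RTH,RH,Rong}. The coefficient $1/w_{\ell n}$ is the $n$th largest noise-normalized eigenvalue of hop $\ell$, and $s_{\ell n}$ is the signal-to-noise ratio (SNR) on that eigenmode. The ascending constraints \eqref{qos} express quality-of-service (QoS) requirements. The mean square error (MSE) of stream $n$ must not exceed $1-\tau_n$ with a linear receiver, or $e^{-\tau_n}$ with a decision-feedback equalizer (DFE). In the DFE case, $(\cP_2)$ maximizes the end-to-end mutual information and optimizes every multiplicatively Schur-convex function of the MSEs. In the linear case, it optimizes every additively Schur-convex one. For $L=2$, see equations (23), (29) and (32) of the tutorial \cite{tut}.

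For a single hop, $(\cP_1)$ and $(\cP_2)$ are convex and fall within the framework of D'Amico, Sanguinetti and Palomar \cite{DSP}. With a relay, $U$ is no longer concave, and \cite{tut} identifies this as the main difficulty of the design. Our contribution is to remove that difficulty. We first show that the nonconvexity can always be confined to the weakest active stream, however many hops and constraints there are. From this we obtain an exact water-filling solution of $(\cP_1)$ in Theorem~\ref{T1}, and an algorithm for $(\cP_2)$ that is polynomial in $N$, $L$ and $\log(1/\epsilon)$ in Theorem~\ref{T2}. Theorem~\ref{T3} shows that the two results have no common extension to $(\cP_3)$ unless $\mathrm P=\mathrm{NP}$.

The closest earlier works are the following. For $(\cP_1)$, upper and lower bounds are computed in \cite{Rong}. In \cite{SD}, the hop powers are eliminated for $L=2$, as we do in \eqref{fn}, and the resulting problem is approximated by a convex one. For $(\cP_2)$, alternating water-filling reaches a local optimum \cite{RTH,RH}, a two-dimensional grid search is used for two hops in \cite{ZMC}, and a concave upper bound is used for several hops in \cite{HDL}. None of these methods gives the global optimum with polynomial dependence on $\log(1/\epsilon)$.

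For S-shaped returns and a \emph{single} budget, it is classical that at most one variable lies in the nonconcave range \cite{Gin,BGZ}. With several constraints the generic count grows with their number, and general sigmoidal programming is NP-hard \cite{UB}. Even one nonconvex direction can cause NP-hardness \cite{PV}. Confining the nonconvexity to one stream is therefore only the first step of our proofs.

\section{Preliminary results}
For $\bs>0$ we write
\[
q_\ell=\frac{s_\ell}{1+s_\ell},\qquad \kappa_\ell=\frac1{1+2s_\ell}=\frac{1-q_\ell}{1+q_\ell},\qquad\kappa=\sum_\ell\kappa_\ell,\qquad t=\log z .
\]
The function $t(\bs)$ is strictly concave, and $U=\Psi(t)$ with $\Psi$ convex and increasing. Put $(h,\beta)=(1,2)$ in the linear case and $(h,\beta)=(1/(1-z),1)$ in the DFE case. Then
\[
\theta:=\Psi'(t)=hz\ge U,\qquad\Psi''(t)=h\theta,
\]
and we set $\delta=1-h\kappa$. Since $\kappa_\ell=\tanh(-\frac12\log q_\ell)$ and $\tanh$ is subadditive,
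\begin{equation}\label{tanh}
\frac{1-z}{1+z}\le\kappa\le-\frac12\log z .
\end{equation}
Let $e_j$ be the $j$th elementary symmetric polynomial of $1/s_1,\ldots,1/s_L$, and define
\[
D(\bs)=\sum_{j\ge2}e_j=\frac1z-1-e_1,\qquad\cC=\{\bs>0:D(\bs)\le2\beta\}.
\]
The function $D$ is convex and decreasing, so $\cC$ is convex. For two hops, $D=1/(s_1s_2)$. A subscript $n$ on any of these quantities refers to $\bs_n$.

\begin{lemma}\label{L1}
On $\cC$ we have $\delta\ge z(2\beta-D)/4$, and $U$ is concave.
\end{lemma}
\begin{proof}
Let $A=\prod_\ell(1+1/(2s_\ell))=\sum_j2^{-j}e_j\le1/z$ and $G=1/z-1$. Since $A\kappa=\sum_jj2^{-j}e_j$,
\begin{equation}\label{A}
A(1-\kappa)=1-\sum_{j\ge2}(j-1)2^{-j}e_j\ge1-\frac D4,\qquad A\le1+\frac G2-\frac D4 .
\end{equation}
The first inequality gives the bound in the linear case. In the DFE case $G\delta=(1+G)(1-\kappa)-1$, so \eqref{A} gives $AG\delta\ge G(2-D)/4$, as required.

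The second derivative of $U$ in the direction with entries $s_\ell(1+s_\ell)v_\ell$ is $\theta[h(\sum v_\ell)^2-\sum v_\ell^2/\kappa_\ell]$. By the Cauchy--Schwarz inequality, it is nonpositive when $\delta\ge0$.
\end{proof}

The next lemma shows that a stream can absorb any weaker one without loss, unless it lies well inside $\cC$.

\begin{lemma}\label{L2}
If $D(\bs)\ge\beta$ and $0<\bs'\le\bs$ entrywise, then $U(\bs+\bs')\ge U(\bs)+U(\bs')$.
\end{lemma}
\begin{proof}
Let $\Pi=\prod_\ell(1+\kappa_\ell)=1/(zA)$. By \eqref{A}, $4/\Pi\le2+z(2-D)$. Hence $\Pi\ge2$ in the linear case and $\Pi\ge4/(2+z)\ge2-z$ in the DFE case. Since $z\le1/(1+D)\le1/2$, in both cases
\begin{equation}\label{Pi}
\frac{\Pi}{2(\Pi-1)}\le\frac{2-z}{2(1-z)}\le1+z\le1+q_\ell .
\end{equation}
Put $r_\ell=q_\ell'/q_\ell\le1$ and $a_\ell=s_\ell q_\ell/(1+q_\ell)$, so that $\kappa_\ell(1+a_\ell)=(1+q_\ell)^{-2}$. Direct substitution gives
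\[
\frac{z(\bs+\bs')}{z(\bs)}=\prod_\ell(1+\kappa_\ell X_\ell),\qquad X_\ell=\frac{r_\ell}{1+a_\ell(1-r_\ell)}\ge r_\ell^{1+a_\ell}.
\]
Expand the product in the variables $X_\ell$. The coefficients of the nonconstant monomials add up to $\Pi-1$. Those of the monomials containing $X_\ell$ add up to $\Pi\kappa_\ell/(1+\kappa_\ell)$, where $1+\kappa_\ell=2/(1+q_\ell)$. The weighted arithmetic--geometric mean inequality and \eqref{Pi} therefore yield
\[
\frac{z(\bs+\bs')}{z(\bs)}-1\ge(\Pi-1)\prod_\ell r_\ell^{\frac{\Pi}{2(\Pi-1)(1+q_\ell)}}\ge(\Pi-1)\frac{z'}{z}.
\]
Thus $z(\bs+\bs')\ge z+z'$ in the linear case, and $1-z(\bs+\bs')\le(1-z)(1-z')$ in the DFE case.
\end{proof}

Call an allocation \emph{regular with $k$ streams} if $\bs_1\ge\cdots\ge\bs_k>0$, $\bs_n=0$ for $n>k$, and $D(\bs_n)<\beta$ for all $n<k$.

\begin{lemma}\label{L3}
Every allocation can be replaced by a regular one without decreasing any left-hand side of \eqref{qos} or increasing any left-hand side of \eqref{bud}.
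\end{lemma}
\begin{proof}
Sort the SNRs of each hop in decreasing order. No power increases, by the rearrangement inequality. For every $j$, the sum of the $j$ largest $t_n$ does not decrease. The same then holds for the numbers $\Psi(t_n)$, because increasing convex functions preserve weak majorization \cite[5.A.2]{MO}. Zero entries are covered by continuity. Next, switch off the streams that have a zero entry, and suppose that $k$ streams remain.

If $k\le1$ or $D(\bs_{k-1})<\beta$, the allocation is regular. Otherwise replace $(\bs_{k-1},\bs_k)$ by $(\bs_{k-1}+\bs_k,0)$. This is allowed by Lemma~\ref{L2} and $w_{\ell,k-1}\le w_{\ell k}$. Repeat the procedure with one stream fewer.
\end{proof}

Lemmas \ref{L1} and \ref{L3} lead to two convex restrictions of our problems. In both, $\bs_n=0$ for $n>k$.

\textbf{a}) In $\mathcal R_k$, we require $\bs_1,\ldots,\bs_k\in\cC$.

\textbf{b}) In $\mathcal R_{k}(\theta)$, with $\theta>0$, we require $\bs_1,\ldots,\bs_{k-1}\in\cC$ and replace $U(\bs_k)$ by its concave minorant
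\[
U_\theta(\bs_k)=\Psi(t_\theta)+\theta\,(t(\bs_k)-t_\theta),\qquad\text{where }\Psi'(t_\theta)=\theta .
\]
A regular allocation with $D(\bs_k)<\beta$ belongs to $\mathcal R_k$. Any other has $z_k\le1/2$ and $\theta_k\le1$, and belongs to $\mathcal R_k(\theta_k)$ with unchanged utilities.

\section{The main results}
\subsection{Minimum power under QoS constraints}
Let $f_n(x)$ be the least power with which stream $n$ reaches utility $x$:
\begin{equation}\label{fn}
f_n(x)=\min\Big\{\sum\nolimits_\ell w_{\ell n}s_\ell:U(\bs)=x\Big\}.
\end{equation}
Then $(\cP_1)$ asks to minimize $\sum_nf_n(x_n)$ subject to $\sum_{n\le j}x_n\ge\rho_j$ and $x_n\ge0$. For $x>0$, the minimizer in \eqref{fn} is given by $w_{\ell n}s_\ell(1+s_\ell)=\lambda$, where $\lambda$ increases with $x$. Along this curve $dt/d\log\lambda=\kappa$, and hence
\begin{equation}\label{der}
f_n'=\frac\lambda\theta,\qquad\frac{d\log f_n'}{dx}=\frac{\delta}{\kappa\theta}.
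\end{equation}
For fixed $x$, the value of $\lambda$ increases with the weights, so $f_n'\le f_{n+1}'$.

Let $b_n$ be the value of $x$ at which $\kappa=1$ (linear case) or $D=2$ (DFE case). By \eqref{der} and Lemma~\ref{L1}, $f_n$ is strictly convex for $x\ge b_n$, where its slope grows without bound. In the linear case it is strictly concave on $(0,b_n)$. Let $\xi_n(\sigma)$ be the solution $x\ge b_n$ of $f_n'(x)=\sigma$, with $\xi_n(\sigma)=b_n$ when $\sigma\le f_n'(b_n)$. After a change of sign, the problem
\[
\mathcal W(k,\rho):\quad\min\sum_{n=1}^kf_n(x_n)\quad\text{subject to}\quad\sum_{n=1}^jx_n\ge\rho_j\ \ (j<k),\quad\sum_{n=1}^kx_n\ge\rho,\quad x_n\ge b_n
\]
is of the convex type solved in \cite{DSP}. When it is feasible, its solution is $x_n=\xi_n(\sigma_n)$. The levels satisfy $\sigma_1\ge\cdots\ge\sigma_k\ge\sigma_{k+1}=0$, with $\sigma_j>\sigma_{j+1}$ only if constraint $j$ is tight, and the algorithm of \cite{DSP} finds them in at most $k$ iterations.

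\begin{algorithm}[t]
\caption{Global solution of $(\cP_1)$.}
\begin{enumerate}
\item For $k=1,\ldots,N$, form the following candidates, with $x_n=0$ for $n>k$.
\begin{enumerate}
\item The first candidate is the solution of $\mathcal W(k,\rho_N)$, if that problem is feasible.
\item Let $\bar x$ solve $\mathcal W(k-1,\rho_{k-1})$, which is empty for $k=1$, with $\rho_0=0$.

\emph{DFE case.} The second candidate is $(\bar x_1,\ldots,\bar x_{k-1},\rho_N-\rho_{k-1})$.

\emph{Linear case.} For $0<y<b_k$ and $n<k$, set
\[
x_n(y)=\max\{\bar x_n,\ \xi_n(f_k'(y))\},\qquad R(y)=y+\sum\nolimits_{n<k}x_n(y).
\]
If some $y$ has $R(y)=\rho_N$ and right derivative $R'(y)\ge0$, the second candidate is $(x_1(y),\ldots,x_{k-1}(y),y)$.
\end{enumerate}
\item Return the candidate with the least $\sum_nf_n(x_n)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{T1}
Algorithm 1 returns a global optimum of $(\cP_1)$. In the linear case, $\{y:R'(y)\ge0\}$ is empty or an interval ending at $b_k$, and $R$ is strictly increasing on it. Hence $y$ is unique and can be found by bisection, and there are at most $2N$ candidates.
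\end{theorem}
\begin{proof}
All candidates are feasible. By Lemma~\ref{L3}, there is an optimum that is regular, say with $k$ streams. Put $x_n=U(\bs_n)$. Each $\bs_n$ attains \eqref{fn}, so $x_n>b_n$ for $n<k$ by Lemma~\ref{L1}. Moreover $\sum_nx_n=\rho_N$, since otherwise $x_k$ could be lowered. If $x_k\ge b_k$, the first candidate is optimal. From now on let $y=x_k<b_k$ and $\sigma=f_k'(y)$.

\emph{DFE case.} If $\sum_{n<k}x_n=\rho_{k-1}$, the second candidate is optimal. Otherwise, small transfers between streams $k-1$ and $k$ are feasible in both directions, so $f_{k-1}'(x_{k-1})=\sigma$. By \eqref{tanh} we have $\delta\le\kappa\theta$, so \eqref{der} gives $(\log f_{k-1}')'\le1$. Moving all of $y$ to stream $k-1$ thus costs at most $\sigma(e^y-1)=\sigma\theta_k=\lambda_k$. Since $D(\bs_k)>2$, it saves
\[
f_k(y)=\lambda_k\sum_\ell\frac1{1+s_{\ell k}}=\lambda_k\frac{\sum_jje_j}{1+e_1+D}\ge\lambda_k\frac{e_1+2D}{1+e_1+D}>\lambda_k .
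\]
This contradicts optimality.

\emph{Linear case: the optimum is a candidate.} Let $\mathcal X$ be the feasible set of $\mathcal W(k-1,\rho_{k-1})$ and let $\bar\sigma_n$ be its levels. The vector $(x_n)_{n<k}$ is a local minimizer on $\mathcal X$ of $\sum_{n<k}f_n(x_n)+f_k(\rho_N-\sum_{n<k}x_n)$. By the first-order conditions, it minimizes the strictly convex function $\sum_{n<k}(f_n(x_n)-\sigma x_n)$ on $\mathcal X$. The vector $(x_n(y))_{n<k}$ satisfies the Karush--Kuhn--Tucker (KKT) conditions of this last problem, with levels $\max\{\bar\sigma_n,\sigma\}-\sigma$. Hence $x_n=x_n(y)$ and $R(y)=\rho_N$.

Suppose that $R'(y)<0$. For $u$ slightly larger than $y$, complete $(x_n(u))_{n<k}$ to a feasible point by giving stream $k$ the utility $\hat u=u+\rho_N-R(u)>u$. The cost of this point has derivative $(f_k'(\hat u)-f_k'(u))(1-R'(u))<0$ with respect to $u$, which is a contradiction.

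\emph{Linear case: uniqueness.} Let now $y\in(0,b_k)$ be arbitrary, and put $g_n(y)=\xi_n(f_k'(y))$ for $n<k$. We have $f_k'(y)>f_k'(b_k)\ge f_n'(b_k)\ge f_n'(b_n)$. Thus $g_n>b_n$, $f_n'(g_n)=f_k'(y)$, and $g_n$ is smooth and strictly decreasing. Also $g_n\ge y$, since $f_n'\le f_k'$. Because $\lambda=xf'(x)$, it follows that $\lambda_n\ge\lambda_k$. The minimizers in \eqref{fn} at $g_n$ and at $y$ therefore satisfy
\begin{equation}\label{ord}
\kappa_{\ell n}\le\kappa_{\ell k}\ \text{ for all }\ell,\qquad\sum\nolimits_\ell\kappa_{\ell n}<1<\sum\nolimits_\ell\kappa_{\ell k}.
\end{equation}

We compare the two streams through the Schwarzian derivative $S=\Lambda''-\frac12\Lambda'^2$, where $\Lambda=\log f'$. Its use to limit the number of stable points is familiar from interval dynamics \cite{Sin}. With $B=\sum_\ell\kappa_\ell^3$, we have $d\Lambda/dt=1/\kappa-1$ and $d\kappa/dt=-(\kappa-B)/(2\kappa)$. Since $x=z=e^t$, this gives
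\[
2S=\frac{1-B/\kappa^3}{z^2}>0,\qquad z=\prod_\ell\frac{1-\kappa_\ell}{1+\kappa_\ell}.
\]
As a function of $(\kappa_1,\ldots,\kappa_L)$, $S$ has three properties.
\begin{itemize}
\item If $\kappa\ge3/5$, then $\partial\log S/\partial\kappa_\ell\ge4/(1-\kappa_\ell^2)-3\kappa_\ell^2/\kappa^3>0$, because $\kappa^3>3/16$.
\item If $\kappa\le3/5$, then $z\ge1/4$ by \eqref{tanh}, so $2S\le16$.
\item If $\kappa=1$ and $m=\max_\ell\kappa_\ell$, then $B\le m^2$ and $z\le e^{-2(1-m)}(1-m)/(1+m)$. Hence $2S\ge(1+m)^3e^{4-4m}/(1-m)\ge e^{4-m^2}>16$.
\end{itemize}
Following the segment between the two vectors in \eqref{ord}, we conclude that $S_n<S_k$. Differentiating $\Lambda_n(g_n(y))=\Lambda_k(y)$ twice gives
\[
\Lambda_n'\,g_n''=S_k-S_n\,g_n'^2,\qquad\Lambda_n'>0 .
\]
So $g_n''>0$ whenever $|g_n'|\le1$.

Now $R'=1-\sum|g_n'|$, where the sum runs over the $n$ with $g_n>\bar x_n$. Wherever $R'\ge0$, either this sum is empty and $R'=1$, or all its terms are at most one and $R''>0$. At the finitely many points where an index leaves the sum, $R'$ jumps upwards. Thus $R'$ is positive to the right of any point where it is nonnegative.
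\end{proof}

\subsection{Per-node power budgets}
Let $V_k(\theta)$ be the optimal value of the restriction $\mathcal R_k(\theta)$ of $(\cP_2)$. This function need not be concave. However, it is analytic around the point that matters, on a disc whose relative radius does not depend on the instance.

\begin{lemma}\label{L4}
There is an absolute constant $r\in(0,1)$ with the following property. Let an optimum of $(\cP_2)$ be regular with $k\ge2$ streams and $D(\bs_k)\ge\beta$. Then $V_k$ extends holomorphically to the disc $|\theta-\theta_k|\le r\theta_k$, and $|V_k(\theta)-V_k(\theta_k)|$ is bounded there by an absolute constant.
\end{lemma}
The proof is in Appendix A.

\begin{algorithm}[t]
\caption{Global solution of $(\cP_2)$ to accuracy $\epsilon$.}
\begin{enumerate}
\item Cover $[\epsilon,1]$ by $O(\log(1/\epsilon))$ intervals of the form $[a,(1+r/10)a]$.
\item For $k=1,\ldots,N$, solve $\mathcal R_k$. Then, on each interval:
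\begin{enumerate}
\item compute $V_k$ at $d+1$ Chebyshev points, with $d=O(\log(1/\epsilon))$;
\item find a maximizer $\hat\theta$ of the interpolating polynomial, and solve $\mathcal R_k(\hat\theta)$.
\end{enumerate}
Infeasible programs are skipped.
\item Among the allocations found, return the one with the largest $\sum_nU(\bs_n)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{T2}
For every $L$ and $0<\epsilon<1/2$, in both the linear and the DFE case, Algorithm 2 returns a feasible point of $(\cP_2)$ whose value is within $\epsilon$ of the global optimum. It solves $O(N\log^2(1/\epsilon))$ convex programs. For rational data, it can be implemented in time polynomial in the input length and $\log(1/\epsilon)$.
\end{theorem}
\begin{proof}
Take a regular optimum with $k$ streams. If $D(\bs_k)<\beta$, then $\mathcal R_k$ is exact. If $k=1$, every $\mathcal R_1(\theta)$ returns the optimum. If $\theta_k<\epsilon$, then $U(\bs_k)<\epsilon$ and $\mathcal R_{k-1}$ is within $\epsilon$.

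In the remaining case $\theta_k\in[\epsilon,1]$, and $V_k(\theta_k)$ is the optimal value. Consider the interval that contains $\theta_k$. Its Bernstein ellipse of parameter $2$ lies in the disc of Lemma~\ref{L4}. A function that is holomorphic and bounded by $M$ on this ellipse differs on the interval from its Chebyshev interpolant of degree $d$ by at most $4M2^{-d}$ \cite[Theorem 8.2]{Tre}. Applying this to $V_k-V_k(\theta_k)$, we obtain $V_k(\hat\theta)\ge V_k(\theta_k)-\epsilon/2$. Since $U\ge U_{\hat\theta}$, the solution of $\mathcal R_k(\hat\theta)$ has at least this true value.

It is enough to solve each program to accuracy $\epsilon/O(d)$, since Chebyshev interpolation amplifies errors by $O(\log d)$. The programs used in the argument above are well posed. Their feasible sets contain the box between the (truncated) optimum and a fixed fraction of it, by \eqref{margin} below. The entries of this optimum have polynomially bounded logarithms, because $s_\ell s_j>1/2$ for $\ell\ne j$ when $D<\beta$, while $s_{\ell k}\ge z_k\ge\epsilon/2$ when $D(\bs_k)\ge\beta$ and $\theta_k\ge\epsilon$. The solutions constructed in Appendix A are within a factor of two of these entries. After adding the corresponding lower bounds on the variables, the ellipsoid method \cite{GLS} applies. The other programs are given the same time limit, and only feasible outputs are kept. Maximizing a univariate polynomial to this accuracy also takes polynomial time.
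\end{proof}

\subsection{Both families of constraints}
An \emph{$\epsilon$-solution} of $(\cP_3)$ is either a correct declaration of infeasibility, or an allocation that meets \eqref{bud} and violates \eqref{qos} by at most $\epsilon$.

\begin{theorem}\label{T3}
(i) An $\epsilon$-solution of $(\cP_3)$ is obtained from $O(N/\sqrt\epsilon)$ convex feasibility problems, for every $L$ and $0<\epsilon<1$.

(ii) In the DFE case, with rational $w_{\ell n}$, $P_\ell$ and $e^{-\tau_n}$, problem $(\cP_3)$ is NP-hard. Unless $\mathrm P=\mathrm{NP}$, no algorithm finds an $\epsilon$-solution in time polynomial in the input length and $\log(1/\epsilon)$.
\end{theorem}
\begin{proof}
For (i), lower every $\rho_j$ by $\epsilon$. Test $\mathcal R_0,\ldots,\mathcal R_N$ and all $\mathcal R_k(\theta)$ with $\theta=i^2\epsilon/4\le1$, $i=1,2,\ldots$. Any point found is an $\epsilon$-solution. Conversely, suppose that $(\cP_3)$ is feasible, and take a regular feasible allocation. If $D(\bs_k)<\beta$ or $\theta_k<\epsilon/4$, then $\mathcal R_k$ or $\mathcal R_{k-1}$ is feasible. Otherwise, let $\theta$ be the largest grid point not exceeding $\theta_k$. Since $\Psi''\ge\Psi'$,
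\[
U(\bs_k)-U_\theta(\bs_k)\le\int_\theta^{\theta_k}\frac{v-\theta}{v}\,dv\le\frac{(\theta_k-\theta)^2}{\theta_k}\le4(\sqrt{\theta_k}-\sqrt\theta)^2\le\epsilon,
\]
so $\mathcal R_k(\theta)$ is feasible. Part (ii) is proved in Appendix B.
\end{proof}

\subsection{Numerical example}
Take $(\cP_1)$ in the linear case with $L=N=2$ and $\tau_1=\tau_2=0.5002$. Let both hops have the weights $w_1=0.392$ and $w_2=128$. Then
\[
f_n(x)=\frac{2w_n\sqrt x}{1-\sqrt x},\qquad f_n'(x)=\frac{w_n}{\sqrt x\,(1-\sqrt x)^2},\qquad b_n=\frac19 .
\]
As $\rho_2=1.0004>1$, there is no candidate for $k=1$. For $k=2$, the first candidate is $(0.8893,\,1/9)$, with power $140.98$.

For the second candidate, $f_2'(0.04)=f_1'(0.9604)=1000$. Thus $R(0.04)=\rho_2$, and \eqref{der} gives $R'(0.04)=0.88$. The global optimum is therefore $(0.9604,\,0.04)$, with power $102.42$. Its weak stream lies strictly inside the concave range of $f_2$, so the second candidate cannot be dispensed with.

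\subsection{Remarks}
1) Multiplying the weights of each hop by a positive constant preserves their order. Theorem~\ref{T1} thus covers any positively weighted sum of the node powers.

2) The constant $r$ of Lemma~\ref{L4} has not been optimized. Theorem~\ref{T2} is a complexity result, whereas Algorithm 1 needs only water-filling and bisection.

3) The reduction in Theorem~\ref{T3} uses the DFE utility and an unbounded number of hops. We do not know whether the dependence on $\epsilon$ in part (i) can be made logarithmic for fixed $L$, or in the linear case.

\section{Conclusions}
The nonconvexity of multi-hop MIMO relay design can always be confined to one stream. Power minimization under QoS constraints then reduces exactly to $2N$ convex water-filling problems and at most $N$ scalar searches. Mutual information and MSE designs under per-node budgets are globally solvable in polynomial time, for any number of hops. Imposing the QoS constraints and the per-node budgets together is NP-hard, but only at very high accuracy.

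\appendix
\section{Proof of Lemma \ref{L4}}
In this appendix, all implied constants are absolute. At the optimum the budgets are tight, and there are multipliers $\mu_\ell>0$ with
\begin{equation}\label{kkt}
\mu_\ell w_{\ell n}s_{\ell n}(1+s_{\ell n})=\theta_n\qquad(n\le k).
\end{equation}
We will solve these conditions for complex values of $\theta_k$. Put
\[
\gamma_{\ell n}=h_n\kappa_{\ell n},\qquad c_{\ell n}=z_n\gamma_{\ell n},\qquad C_\ell=\sum_{n\le k}c_{\ell n},\qquad\zeta=z_{k-1}.
\]

\emph{Step 1: the streams $n<k$.} Write $1/z=(1+1/s_\ell)+\sum_{j\ne\ell}1/s_j+D$ and use $\kappa_\ell\le1/(2s_\ell)$. This gives $\sum_\ell\kappa_\ell q_\ell\le z(\kappa(1+D)+e_2)$. When $D<\beta$, we have $h\kappa\le1$ and $he_2\le2$. Together with Lemma~\ref{L1},
\begin{equation}\label{est}
z_n\ge\zeta,\qquad\delta_n\ge z_n/4,\qquad\sum\nolimits_\ell\gamma_{\ell n}q_{\ell n}\le5z_n\le20\delta_n .
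\end{equation}
For such a stream let $Y=e_1-\max_\ell1/s_\ell$. From $e_1^2=\sum_\ell s_\ell^{-2}+2e_2$ we get $Y^2\le e_1Y\le2e_2\le4$. Hence $e_j\le e_1Y^{j-1}/(j-1)!\le2^j/(j-1)!$ for $j\ge2$, and so
\begin{equation}\label{margin}
D\big((1-u)\bs_n\big)\le D(\bs_n)+O(u)\qquad(0\le u\le1/2).
\end{equation}

\emph{Step 2: the last stream.} By \eqref{tanh} and $h_k\le2$, we have $\sum_\ell c_{\ell k}=O(1)$. More is needed when $\zeta\le1/10$. In that case, number the hops so that $s_{1,k-1}$ is the smallest entry of $\bs_{k-1}$. For this stream $e_1\ge1/\zeta-3$. Hence $Y=O(\zeta)$, $s_{1,k-1}=O(\zeta)$ and $\kappa_{1,k-1}\ge1/2$, and also $\delta_{k-1}\le1-\kappa_{1,k-1}=O(\zeta)$. By \eqref{kkt},
\[
\mu_1w_{1n}=h_n(1+s_{1n})^{-2}\prod\nolimits_{\ell>1}q_{\ell n}.
\]
This is at least $\max\{1-O(\zeta),\,1/4\}$ for $n=k-1$, and at most $(1+O(\zeta))\exp(-2\sum_{\ell>1}\kappa_{\ell k})$ for $n=k$. Since $w_{1,k-1}\le w_{1k}$, we get $\sum_{\ell>1}\kappa_{\ell k}=O(\zeta)$. Using $\bs_k\le\bs_{k-1}$, we conclude that
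\begin{equation}\label{last}
\sum_{\ell>1}(c_{\ell,k-1}+c_{\ell k})=O(\zeta^2),\qquad\sum_\ell c_{\ell k}q_{\ell k}=O(\zeta^2).
\end{equation}
The second bound also holds when $\zeta>1/10$.

\emph{Step 3: the perturbed equations.} Replace $\theta_n$ by $\tilde\theta_n=\theta_n(1+x_n)$ and $\mu_\ell$ by $\mu_\ell e^{a_\ell}$, where $x_n$ and $a_\ell$ are small complex numbers. Then \eqref{kkt} changes $s=s_{\ell n}$ into $\tilde s=s(1+u)$, where
\[
(1+q)u+qu^2=d,\qquad d=(1+x_n)e^{-a_\ell}-1 .
\]
For small $d$, the root $u=O(|d|)$ is holomorphic, uniformly in $q\in[0,1]$. We have $\mu_\ell w_{\ell n}s=\theta_n(1-q)$. The derivative of $\log\tilde q$ with respect to $\log(1+d)$ is $1/(1+2\tilde s)=\kappa_{\ell n}(1+O(q|d|))$. Therefore
\[
\mu_\ell w_{\ell n}(\tilde s-s)=c_{\ell n}\big(d+O(q|d|^2)\big),\qquad\log(\tilde q/q)=\kappa_{\ell n}\big(\log(1+d)+O(q|d|^2)\big).
\]

For $n<k$ we impose $\tilde\theta_n=\Psi'(\tilde t_n)$. This says that $\tilde t_n-t_n$ equals $\log(1+x_n)$ in the linear case, and $\log(1+x_n)-\log(1+z_nx_n)$ in the DFE case. Either expression, multiplied by $h_n$, is $\log(1+x_n)+O(z_n|x_n|^2)$. We also impose that budget $\ell$ stays tight, and multiply that equation by $\mu_\ell e^{a_\ell}$. By \eqref{est}, the resulting system is
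\begin{equation}\label{sys}
\delta_nx_n+\sum_\ell\gamma_{\ell n}a_\ell=F_n\quad(n<k),\qquad\sum_{n<k}c_{\ell n}x_n-C_\ell a_\ell=G_\ell-c_{\ell k}x_k,
\end{equation}
with holomorphic remainders
\begin{equation}\label{rem}
F_n=O\Big(\delta_n|x_n|^2+\sum_\ell\gamma_{\ell n}q_{\ell n}|a_\ell|^2\Big),\qquad G_\ell=O\Big(C_\ell|a_\ell|^2+\sum_{n\le k}c_{\ell n}q_{\ell n}|x_n|^2\Big).
\end{equation}
The unknown is $X=((x_n)_{n<k},(a_\ell))$, and $x_k$ is a parameter.

\emph{Step 4: the linear system.} Define
\[
E^2=\sum_{n<k}z_n\delta_n|x_n|^2+\sum_\ell C_\ell|a_\ell|^2,\qquad\|X\|=E/\zeta+\max_\ell|a_\ell| .
\]
By \eqref{est}, $|x_n|\le2E/\zeta$. Give the left-hand sides of \eqref{sys} arbitrary values $(F_n,G_\ell)$. Multiply the equations by $z_n\bar x_n$ and $-\bar a_\ell$, add them, and take real parts. The mixed terms cancel, and the Cauchy--Schwarz inequality gives the first bound below. The second follows from the second group of equations:
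\begin{equation}\label{lin}
E^2\le\sum_{n<k}\frac{z_n}{\delta_n}|F_n|^2+\sum_\ell\frac{|G_\ell|^2}{C_\ell},\qquad|a_\ell|\le\frac{2E}\zeta+\frac{|G_\ell|}{C_\ell}.
\end{equation}
In particular, the linear system is invertible.

We claim that the right-hand side $(0,-c_{\ell k}x_k)$ produces a solution of norm $O(|x_k|)$. If $\zeta>1/10$, this follows from \eqref{lin} and $\sum_\ell c_{\ell k}=O(1)$. Otherwise, first subtract the vector whose only nonzero entry is $x_{k-1}=-c_{1k}x_k/c_{1,k-1}$. This entry has modulus at most $2|x_k|$, and the vector has norm $O(|x_k|)$ because $\delta_{k-1}=O(\zeta)$. The remaining right-hand side has $F_{k-1}=O(\zeta|x_k|)$, $G_1=0$, and $|G_\ell|\le2(c_{\ell,k-1}+c_{\ell k})|x_k|$ for $\ell>1$. The claim now follows from \eqref{last} and \eqref{lin}.

\emph{Step 5: contraction.} Let $\|X\|\le\varrho$ and $|x_k|\le\varrho$, with $\varrho$ small. By \eqref{est} and \eqref{last}, the remainders \eqref{rem} satisfy
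\[
\sum_{n<k}\frac{z_n}{\delta_n}|F_n|^2=O(\varrho^2E^2),\qquad|G_\ell|=O(\varrho^2C_\ell),\qquad\sum_\ell|G_\ell|=O(E^2+\zeta^2\varrho^2).
\]
By \eqref{lin}, they produce a solution of norm $O(\varrho^2)$. Thus \eqref{sys} takes the form $X=T(X,x_k)$, with $T$ holomorphic and $\|T\|=O(\varrho^2+|x_k|)$. Choose absolute constants $\varrho$ and then $r$ so that $\|T\|\le\varrho/8$ whenever $\|X\|\le\varrho$ and $|x_k|\le2r$. By Cauchy's estimate, $T$ is a contraction with ratio $1/4$ of the ball $\|X\|\le\varrho/2$. Its iterates from $0$ converge uniformly. The fixed point is therefore holomorphic in $x_k$, real for real $x_k$, and zero at $x_k=0$.

For real $x_k$ and small enough $\varrho$, \eqref{margin} gives $\tilde\bs_n\in\cC$ for $n<k$. Then $\tilde\bs$ is feasible for the convex program $\mathcal R_k(\tilde\theta_k)$ and satisfies its KKT conditions, so it is optimal. Differentiating its value along this path gives $V_k'(\theta)=\tilde t_k-t_\theta$ at $\theta=\tilde\theta_k$. The right-hand side is holomorphic on the disc, where it is $O(1+\sum_\ell\kappa_{\ell k})$. Since $\theta_k(1+\sum_\ell\kappa_{\ell k})=O(1)$, integration proves the lemma.\hfill$\blacksquare$

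\section{Proof of Theorem \ref{T3}(ii)}
Let the positive integers $a_1,\ldots,a_m$ and $T$ be an instance of \textsc{Subset Sum}. We encode it in a quadratic program, realize the program as a network of resistors and diodes, and simulate each arc of the network by two streams. The notation is local to this appendix. Four small rationals $\alpha\gg w\gg\eta\gg\epsilon$ are chosen in this order, each with polynomially many bits. Implied constants are at most $2^{\mathrm{poly}}$ and do not depend on these four numbers.

\emph{Step 1: a quadratic program.} This step is a well-conditioned variant of the result of \cite{PV}. It uses the tent map, as is common for rectifier networks \cite{Tel}. For $y\ge0$, put $y_0=y$ and
\begin{gather*}
y_i=|2y_{i-1}-\eta|,\qquad d_i=\min\{\eta,\,2^m(2y_{i-1}-\eta)_+\},\\
\Delta=\Big|\sum_ia_id_i-T\eta\Big|+\sum_ia_i\min\{d_i,\eta-d_i\}+(y-\eta)_+ .
\end{gather*}
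Running the recursion backwards from $y_m=\eta/2$ shows that every vector of $\{0,\eta\}^m$ occurs as $(d_i)$ for some $y\in[0,\eta]$. So $\Delta$ vanishes somewhere in a yes-instance. In a no-instance, rounding each $d_i$ to the nearer of $0$ and $\eta$ shows that $\Delta\ge\max\{\eta,y\}$.

The function $\Delta$ is computed by $O(m)$ gates. Gate $i$ outputs $v_{2i-1}=(u_i)_+$ and $v_{2i}=(-u_i)_+$, where $u_i$ is a linear form in $\eta$, $v_0=y$ and the earlier outputs. A final linear form $u$ gives a positive multiple of $\Delta$. Scaling the gates and $u$ by successive powers of a small rational makes all coefficients of these forms as small as we wish. Now treat $v=(v_0,\ldots,v_M)\ge0$ as free, and define
\begin{align*}
Q(v)&=u^2+\sum_i\big[(v_{2i-1}-v_{2i}-u_i)^2+2v_{2i-1}v_{2i}\big]\\
&=\sum_{i=1}^Mv_i^2+v^{\mathsf T}Zv+2\eta\,b^{\mathsf T}v+c\eta^2,
\end{align*}
where the symmetric matrix $Z$ is as small as we wish. The $i$th bracket is at least $(v_{2i-1}-(u_i)_+)^2+(v_{2i}-(-u_i)_+)^2$, so every gate errs by at most $\sqrt Q$. Hence there is an explicit $\omega=2^{-\mathrm{poly}}$ such that
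\begin{equation}\label{gap}
\begin{aligned}
\text{yes-instance:}&\quad Q(v)=0\ \text{ for some }v\ge0\text{ with }|v|=O(\eta);\\
\text{no-instance:}&\quad Q(v)\ge\omega(\eta^2+|v|^2)\ \text{ for all }v\ge0 .
\end{aligned}
\end{equation}

\emph{Step 2: a network.} Take a ground node, a node $*$, and $M'=2M+1$ inner nodes $0,1,\ldots,M,1',\ldots,M'$. The flow $v_0$ runs on an arc $0\to*$ of conductance $100$. For $i\ge1$, the flow $v_i$ runs on an arc $i\to i'$ of conductance $2$. Call these arcs diodes, and let $Bv$ be their net outflow at the inner nodes. Pad $Z$ and $b$ with zeros on the primed nodes, and put
\[
K=\tfrac14\big(I+\mathbf 1\mathbf 1^{\mathsf T}/M'\big)+Z,\qquad p=K^{-1}b,\qquad R_0=\tfrac14(1+1/M')+\tfrac1{100}.
\]
Then, for a rational constant $c_0$,
\begin{equation}\label{energy}
\frac{v_0^2}{100}+\sum_{i\ge1}\frac{v_i^2}2+(Bv+\eta p)^{\mathsf T}K(Bv+\eta p)=Q(v)+R_0v_0^2+c_0\eta^2 .
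\end{equation}
For $Z=0$ we have $K^{-1}=4I-2\cdot\mathbf 1\mathbf 1^{\mathsf T}/M'$. For small $Z$, therefore, $K^{-1}$ is the grounded Laplacian of a complete graph on the inner nodes and the ground, with conductances in $[1/M',3]$. Add the edges of this graph, arbitrarily oriented, and call them resistors. Write $g_e$ for the conductance of arc $e$. By Thomson's principle \cite{DS}, $j^{\mathsf T}Kj$ is the least value of $\sum\varphi_e^2/g_e$ over resistor flows $\varphi$ with net inflow $j$ at the inner nodes.

Choose distinct rationals $\hat g_e\in[g_e,(1+\alpha)g_e]$, and number the arcs so that $\hat g_1>\cdots>\hat g_E>\hat g_{E+1}:=0$. Arc $1$ is $0\to*$, and $\hat g_2\le4$.

\emph{Step 3: an ideal instance.} There is one hop for each node, and $N=2E+2$. Each stream $n<N$ needs only one hop, and earns the utility $x_n$ (above a nominal value) by spending the power $\pi_ne^{x_n}$ there. Streams $2e-1$ and $2e$ use the tail and the head of arc $e$, with $\pi_{2e-1}=\pi_{2e}=\hat g_e$. Stream $N-1$ uses the ground, with $\pi_{N-1}=wA^2$ and $A$ defined below. Stream $N$ uses the hops $*$ and ground, with SNRs $s_1$ and $s_2$, weight $w$, and utility $x_N=-\log(1-q_1q_2)$. Put $S_j=\sum_{n\le j}x_n$. We require $S_j\ge-\log2$ when $j=N-1$ or when $j=2e-1$ for a resistor $e$, and $S_j\ge0$ for all other $j$.

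When $S_{2E}=0$, the last constraint forces the last two streams to spend at least $wJ(s_1)$, where
\[
J(s_1)=\min_{s_2\ge0}\big[s_1+s_2+A^2(1-q_1q_2)\big]=s_1+A^2-(A\sqrt{q_1}-1)_+^2 .
\]
Take a rational $s_0$ slightly below $1/2$, and put $q_0=s_0/(1+s_0)$ and $A^2=(1+s_0)^2/q_0$. At $s_1=s_0$ the minimizer is $s_2=s_0$, and $J'(s_0)=0$. For $s\ge s_0$ and $q=s/(1+s)$,
\[
J''(s)=A(1-q)^3\big(2A-\tfrac32q^{-1/2}-\tfrac12q^{-3/2}\big)\ge J''(s_0)=\frac{(1-q_0^2)(3q_0-1)}{2q_0^2}.
\]
The inequality holds because $J''(s_0)<0$ and $J''$ increases wherever it is negative. Set $w=-J''(s_0)/(2R_0)$, which is as small as we wish for $s_0$ close to $1/2$. For $s\le s_0$ we have $(A\sqrt q-1)_+^2\le s_0^2q/q_0\le s_0^2-q_0(s_0-s)$, by concavity of $q$. Consequently, with $\nu=w(s_1-s_0)$,
\begin{equation}\label{J}
w\big(J(s_1)-J(s_0)\big)\ge\begin{cases}-R_0\nu^2&\nu\ge0\\-\frac34|\nu|&\nu<0,\end{cases}
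\end{equation}
and the first bound is an equality up to $O(\nu^3/w^2)$.

Call nominal the powers spent when $x_n=0$ for $n\le2E$, $s_1=s_2=s_0$ and $S_N=0$. The budget of hop $*$ is its nominal power. The budget of an inner hop $\ell$ is its nominal power minus $\eta p_\ell$. The budget of the ground is set so that the sum of all budgets exceeds the total nominal power by $(c_0+\omega/2)\eta^2$.

\emph{Step 4: yes-instances are feasible.} Take $v$ from \eqref{gap}, and extend it to all arcs by the minimizing resistor flow with inflow $Bv+\eta p$. Call the result $\varphi$, and put $x_{2e-1}=-x_{2e}=\varphi_e/\hat g_e$. Each inner hop meets its budget up to $O(\eta^2)$. Change the flow on its resistor to the ground by $O(\eta^2)$, so that the budget is met exactly. Give what is left on hop $*$ to stream $N$, so that $0\le\nu=v_0+O(\eta^2)$, and choose $s_2$ and $x_{N-1}$ as in the definition of $J$. All the constraints on the $S_j$ hold. By \eqref{energy} and \eqref{J}, the total power exceeds the nominal one by at most $c_0\eta^2+O(\eta^3/w^2)$. Hence the budget of the ground is met as well.

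\emph{Step 5: no-instances are infeasible, even if every budget is raised by $\eta^3$.} Suppose that a feasible point exists. Let $o_\ell\ge0$ be the unused budget of hop $\ell$, and put $\Lambda=\sum_\ell o_\ell+\sum_eS_{2e}$. Let $Y$ be the power of the last two streams minus $wJ(s_0)$. Adding all the budgets and summing by parts gives
\begin{equation}\label{acct}
(c_0+\tfrac\omega2)\eta^2+L\eta^3=\sum_\ell o_\ell+\sum_e(\hat g_e-\hat g_{e+1})S_{2e}+\sum_{n\le2E}\pi_n(e^{x_n}-1-x_n)+Y .
\end{equation}
Every term on the right is nonnegative, except that $Y\ge-wJ(s_0)$. Hence $\Lambda$ and all $x_n$ with $n\le2E$ are $O(\sqrt w)$.

Put $\varphi_e=\hat g_eS_{2e-1}$, let $v\ge0$ be its restriction to the diodes, and let $H=\sum_e\varphi_e^2/g_e$. Below, $\mathrm{err}$ denotes any term that is $O((\alpha+\sqrt w)(\eta^2+H)+\sqrt w\,\Lambda)$. We have $\hat g_ex_{2e-1}=\varphi_e+O(\Lambda)$ and $\hat g_ex_{2e}=-\varphi_e+O(\Lambda)$. The third sum in \eqref{acct} is thus $H+\mathrm{err}$. The budget identities of the inner hops show that the resistor inflow is $Bv+\eta p+O(\Lambda+\eta^2+H)$. By Thomson's principle and \eqref{energy},
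\begin{equation}\label{H}
H\ge Q(v)+R_0v_0^2+c_0\eta^2+\mathrm{err}.
\end{equation}

The last QoS constraint gives $Y\ge w(J(s_1)-J(s_0))-wA^2S_{2E}$. The budget identity of hop $*$ reads $\nu=\hat g_1(1-e^{S_2-S_1})-o_*+\eta^3$. We apply \eqref{J} according to the sign of $\nu$.
\begin{itemize}
\item If $\nu\ge0$, then $\nu\le v_0+\eta^3$, so $Y\ge-R_0v_0^2+\mathrm{err}$.
\item If $\nu<0$, then $|\nu|\le1.01\,\hat g_1S_2+o_*$, so $Y\ge-\frac45[(\hat g_1-\hat g_2)S_2+o_*]+\mathrm{err}$.
\end{itemize}
In both cases \eqref{acct} implies
\[
(c_0+\omega/2)\eta^2\ge g\Lambda+H-R_0v_0^2+\mathrm{err},\qquad g=\tfrac15\min\{1,\min\nolimits_e(\hat g_e-\hat g_{e+1})\}.
\]
For small $w$, the term $g\Lambda$ absorbs the part of $\mathrm{err}$ that involves $\Lambda$. The inequality then gives $H=O(\eta^2+|v|^2)$. Inserting \eqref{H} into it, we obtain
\[
\omega\eta^2/2\ge Q(v)-O\big((\alpha+\sqrt w)(\eta^2+|v|^2)\big),
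\]
which contradicts \eqref{gap} for small $\alpha$ and $w$.

\emph{Step 6: a true instance.} Put $\pi_N=w$. Give stream $n$ the weight $\pi_n\epsilon^{2(N-n)}$ on the hops that it uses in the ideal instance, and $\epsilon$ times this weight on all other hops. Let its nominal utility be $2(N-n)\log(1/\epsilon)$. Define $\rho_j$ as the sum of the first $j$ nominal utilities plus the lower bound on $S_j$, and raise every budget by $\eta^3/2$. For small $\epsilon$, the weights increase with $n$ and the $\tau_n$ are positive and decreasing. All data are rational and of polynomial length.

In a yes-instance, start from the solution of Step 4, and give stream $n$ the power $\pi_n\sqrt\epsilon$ on each of its other hops. Since $1-z\le\sum_\ell1/s_\ell$, a stream $n<N$ loses only $O(\sqrt\epsilon)$ with respect to its ideal utility. So does stream $N$, whose $z$ is multiplied by at least $1-L\sqrt\epsilon$. An additional power $O(\sqrt\epsilon)$ recovers these losses, and the instance is feasible.

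Conversely, the utility of a stream $n<N$ is at most $\log(1+s)$, where $s$ is the SNR on its own hop. The utility of stream $N$ is at most its two-hop value. So an allocation that meets \eqref{bud} and violates \eqref{qos} by at most $\epsilon$ becomes feasible for the ideal instance after adding the power $O(\epsilon)$. By Step 5, no such allocation exists in a no-instance.\hfill$\blacksquare$

\end{document}
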